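# The Size of Models in the Dynamic Logic of Trust-Based Beliefs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dynamic logic of trust-based beliefs is known to be complete, but its completeness proof builds infinite models. We determine how small the models can be made. Every satisfiable formula of length $n$ has a model with $2^{O(n^2/\log n)}$ worlds, where each occurrence of a data variable counts as one symbol. The main result is a matching lower bound, given an unbounded supply of data variables. It uses only public knowledge and announcements of data. The announcements are essential, because $2^{2n}$ worlds suffice without them.

## 1 Introduction

> **The Bank Manager:** Each of you holds one card. Show all the cards, and everyone will know the combination of the vault. Keep back any one card, and every combination will remain possible.

Let us first imagine a bank with two officers and a one-bit combination $p$. We represent the cards by data variables $y_1$ and $y_2$. We write $[X]\varphi$ if $\varphi$ holds once the values of the variables in $X$ are made public, and $\mathsf K\varphi$ if $\varphi$ follows from the public data. The manager promises that

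$$[y_1,y_2](\mathsf Kp\vee\mathsf K\neg p),\qquad [y_1](\neg\mathsf Kp\wedge\neg\mathsf K\neg p),\qquad [y_2](\neg\mathsf Kp\wedge\neg\mathsf K\neg p)$$

hold in every world. The following model keeps this promise by making $p$ the sum of the cards modulo two.

| | $w_1$ | $w_2$ | $w_3$ | $w_4$ |
|---|---|---|---|---|
| $y_1$ | 0 | 0 | 1 | 1 |
| $y_2$ | 0 | 1 | 0 | 1 |
| $p$ | 0 | 1 | 1 | 0 |

Now suppose that there are $m$ officers and that the combination has $\ell$ bits. With all other cards fixed, each card must still have $2^\ell$ possible values. Thus, any model of the promise has at least $2^{\ell m}$ worlds.

How many symbols does it take to make such a promise? We will see that, without announcements, it takes at least $\ell m/2$. With announcements, $O(\ell+m\log\ell)$ symbols are enough when $m\le\ell$. For $m$ close to $\ell/\log\ell$, a formula of length $O(\ell)$ then forces $2^{\Omega(\ell^2/\log\ell)}$ worlds. We will also see that no formula does better, up to a constant factor in the exponent.

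## 2 Related Literature

The logic that we study is due to Jiang, Naumov, and Zhang [9]. It combines the trust-based belief modality of [8] with the data announcements of [4]. They prove soundness and completeness and give a polynomial model checking algorithm. Their canonical model is an infinite tree, in the tradition of [5], and they do not consider the size of models.

Baltag and van Benthem [1] study a related logic of functional dependence and prove its decidability using finite sets of types. Koudijs [11] establishes its finite model property through Herwig's theorem. Van Benthem, ten Cate, and Koudijs [2] translate between that logic and the guarded fragment. Their translation of the guarded fragment uses predicates on tuples of values, which our language lacks.

For announcements of statements, Wáng and Ågotnes [14] settle the complexity of the logic with common and distributed knowledge. The closest result in form to ours is the optimal model size $2^{\Theta(n\log n)}$ that Fiuk, Kieroński, and Michielini [6] obtain for Maslov's class of first-order formulae. We know of no earlier lower bound on model size that exceeds $2^{O(n)}$ for the language of [9] or for propositional distributed knowledge.

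Several of our tools are borrowed. Splitting a secret into additive shares, and the fact that each share must be as large as the secret, are classical [10]. Lemma 11 is a version of that fact without probabilities. Copying worlds to control intersections of relations is a familiar modal technique [7], and Wang [13] uses additive shares to represent simplicial models. Elimination of types goes back to Pratt [12]. The count in Lemma 6 rests on Kraft's inequality [3]. The halving construction and the multiplexer in Section 7 are standard devices from circuit design.

## 3 Contribution and Outline

Our main result is that, for all large $n$ and all $d\ge7$, the number of worlds needed for satisfiable formulae of length at most $n$ with at most $d$ data variables is

$$2^{\Theta(n\cdot\min\{d,\;n/\log n\})}.$$

By the soundness and completeness theorems of [9], a formula is unprovable in their system exactly when its negation is satisfiable. Hence, completeness for single formulae can be strengthened to give countermodels with $2^{O(n^2/\log n)}$ worlds, and the order of this exponent cannot be reduced.

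The lower bound has three further consequences. First, the quadratic cost of eliminating announcements cannot be reduced by more than a logarithmic factor, even with auxiliary propositions and variables. Second, if each modality counts as one symbol and the number of agents is unbounded, then the optimal model size for ordinary distributed knowledge is $2^{\Theta(n^2)}$. Third, listing the worlds of a model can take superpolynomially longer than deciding that a model exists.

Sections 4 and 5 recall the logic. Section 6 proves the upper bound, and Section 7 proves the lower bound. Sections 8 and 9 derive the consequences.

## 4 Trustworthiness Model

We assume that the set $V$ of data variables and the set of atomic propositions are infinite. Only the lower bounds use this assumption. A *dataset* is a subset of $V$. Definitions 1 and 2 come from [9].

**Definition 1.** A *trustworthiness model* consists of

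1. a set $W$ of worlds,
2. an equivalence relation $\sim_x$ on $W$ for each $x\in V$,
3. a dataset $\mathcal T_w$ for each $w\in W$, whose elements are called trustworthy in $w$,
4. a set $\pi(p)\subseteq W\times\mathcal P(V)$ for each atomic proposition $p$.

For a dataset $X$, let $\sim_X$ be the intersection of the relations $\sim_x$ over $x\in X$. In particular, $\sim_\varnothing$ relates all worlds. We call the equivalence classes of $\sim_X$ the *$X$-classes*.

Item 4 lets an atomic proposition depend on what has been announced. We call a model *permanent* if the condition $(w,U)\in\pi(p)$ never depends on $U$. Our main examples have permanent models, and our lower bounds apply to all their models.

## 5 Syntax and Semantics

Formulae are given by the grammar

$$\varphi::=p\mid\neg\varphi\mid\varphi\to\varphi\mid\mathsf B^T_X\varphi\mid[X]\varphi,$$

where $X$ and $T$ are datasets. Connectives $\wedge$, $\vee$, and $\leftrightarrow$ are the usual abbreviations, and $\mathsf K$ stands for $\mathsf B^\varnothing_\varnothing$. A formula is *public* if $\mathsf K$ is its only belief modality. It is *static* if it contains no announcements.

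**Definition 2.** For a world $w$ and a dataset $U$ of announced variables,

1. $w,U\Vdash p$ iff $(w,U)\in\pi(p)$,
2. $w,U\Vdash\neg\varphi$ iff $w,U\nVdash\varphi$,
3. $w,U\Vdash\varphi\to\psi$ iff $w,U\nVdash\varphi$ or $w,U\Vdash\psi$,
4. $w,U\Vdash\mathsf B^T_X\varphi$ iff $u,U\Vdash\varphi$ for all $u$ such that $w\sim_{X\cup U}u$ and $T\subseteq\mathcal T_u$,
5. $w,U\Vdash[X]\varphi$ iff $w,U\cup X\Vdash\varphi$.

We say that $\varphi$ is *true in $w$* if $w,\varnothing\Vdash\varphi$. A *model of $\varphi$* is a model in which $w,U\Vdash\varphi$ for some $w$ and $U$. If one exists, then $\varphi$ is *satisfiable*.

The *nodes* of $\varphi$ are the nodes of its syntax tree, and $\|\varphi\|$ is their number. The *length* $|\varphi|$ is $\|\varphi\|$ plus the sum of the cardinalities of all occurrences of datasets in $\varphi$. All logarithms are to base two.

**Lemma 1.** *If $w_0,U_0\Vdash\varphi$ in some model, then $\varphi$ is true in a world of a model with at most as many worlds.*

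*Proof.* Restrict the model to the $U_0$-class of $w_0$. Put $(w,U)$ into the new valuation of $p$ iff $(w,U_0\cup U)\in\pi(p)$. The $(X\cup U)$-class of a world in the new model is its $(X\cup U\cup U_0)$-class in the old one. Thus, by induction on $\psi$, we have $w,U\Vdash\psi$ in the new model iff $w,U_0\cup U\Vdash\psi$ in the old one. Take $w=w_0$ and $U=\varnothing$. ∎

## 6 Upper Bound

We build a model in which the truth value of each belief is a secret shared among a few data variables. We then prove a truth lemma and bound the number of shares.

### 6.1 Share Model

Fix a formula $\varphi$. For a node $a$, let $\varphi_a$ be the subformula at $a$. Let $U_a$ be the union of the datasets announced at the nodes strictly above $a$.

A *belief node* is a node $b$ such that $\varphi_b$ has the form $\mathsf B^{T_b}_{X_b}\varphi_{b^+}$, where $b^+$ is the child of $b$. Its *scope* is $D_b=U_b\cup X_b$. In this section, letters $b$ and $c$ always denote belief nodes.

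**Definition 3.** A *type* is a pair $(t,S)$, where $t$ assigns a bit to each node and $S$ is a set of belief nodes, such that

1. $t(a)=t(a')$ if $\varphi_a$ and $\varphi_{a'}$ are the same atomic proposition and $U_a=U_{a'}$,
2. $t$ respects the truth tables of $\neg$ and $\to$, and gives each announcement node the value of its child,
3. if $T_b\subseteq\bigcup_{c\in S}T_c$, then $b\in S$,
4. if $b\in S$ and $t(b)=1$, then $t(b^+)=1$.

A type is *accepting* if $t$ assigns 1 to the root.

**Definition 4.** A set $\Theta$ of types is *closed* if, for each $(t,S)\in\Theta$ and each $b$ with $t(b)=0$, there is $(t',S')\in\Theta$ such that $b\in S'$, $t'(b^+)=0$, and $t'(c)=t(c)$ whenever $D_c\subseteq D_b$.

**Lemma 2.** *If $\varphi$ is satisfiable, then some closed set contains an accepting type.*

*Proof.* By Lemma 1, formula $\varphi$ is true in a world $w_0$ of some model. For each world $w$, let $t_w(a)=1$ iff $w,U_a\Vdash\varphi_a$, and let $S_w=\{b\mid T_b\subseteq\mathcal T_w\}$. Items 1–3 of Definition 3 are immediate. Item 4 holds because $\sim_{D_b}$ is reflexive. The type of $w_0$ is accepting.

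To see that these types form a closed set, suppose that $t_w(b)=0$. By item 4 of Definition 2, there is $u\sim_{D_b}w$ with $b\in S_u$ and $t_u(b^+)=0$. If $D_c\subseteq D_b$, then $u$ and $w$ have the same $D_c$-class. Hence, $t_u(c)=t_w(c)$. ∎

Next, we choose the variables that hold the shares. For each $b$, pick one variable from each nonempty set $D_b\setminus D_c$. The resulting set $H\subseteq D_b$ satisfies

$$H\subseteq D_c\ \text{ implies }\ D_b\subseteq D_c,\quad\text{for each belief node }c.\tag{1}$$

Let $H_b$ be an inclusion-minimal subset of it that still satisfies (1). Note that $|H_b|\le\|\varphi\|-1$.

**Definition 5.** Let $\Theta$ be a closed set containing an accepting type $(t_0,S_0)$. The *share model* is defined as follows.

1. A world is a triple $(t,S,s)$, where $(t,S)\in\Theta$ and $s$ assigns a bit to each pair $(b,x)$ with $x\in H_b$, such that for each $b$,
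$$\bigoplus_{x\in H_b}s(b,x)=t(b)\oplus t_0(b).\tag{2}$$
2. $(t,S,s)\sim_x(t',S',s')$ iff $s(b,x)=s'(b,x)$ for each $b$ with $x\in H_b$.
3. $\mathcal T_{(t,S,s)}=\bigcup_{c\in S}T_c$.
4. $((t,S,s),U)\in\pi(p)$ iff $t(a)=1$ for some node $a$ with $\varphi_a=p$ and $U_a=U$.

Here $\oplus$ is addition modulo two, and the empty sum is 0. In particular, $(t_0,S_0,0)$ is a world. By item 3 of Definition 3,

$$T_b\subseteq\mathcal T_{(t,S,s)}\quad\text{iff}\quad b\in S.\tag{3}$$

### 6.2 Properties of the Share Model

In Lemmas 3–5, $w=(t,S,s)$ and $w'=(t',S',s')$ denote worlds of the share model.

**Lemma 3.** *If $t(b)=1$, $w\sim_{D_b}w'$, and $T_b\subseteq\mathcal T_{w'}$, then $t'(b^+)=1$.*

*Proof.* Since $H_b\subseteq D_b$, we have $s(b,x)=s'(b,x)$ for each $x\in H_b$. Thus, $t'(b)=t(b)=1$ by equation (2). Also, $b\in S'$ by statement (3). Therefore, $t'(b^+)=1$ by item 4 of Definition 3. ∎

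**Lemma 4.** *If $t(b)=0$, then there is a world $w'$ such that $w\sim_{D_b}w'$, $T_b\subseteq\mathcal T_{w'}$, and $t'(b^+)=0$.*

*Proof.* Take the type $(t',S')$ given by Definition 4. Consider any $c$ with $t'(c)\ne t(c)$. Then, $D_c\not\subseteq D_b$. Hence, by property (1) of the set $H_c$, there is a variable $x_c\in H_c\setminus D_b$.

Obtain $s'$ from $s$ by flipping the bit $s(c,x_c)$ for each such $c$. The triple $w'=(t',S',s')$ satisfies equation (2) at every belief node, so it is a world. No share held by a variable in $D_b$ has changed. Thus, $w\sim_{D_b}w'$. Finally, $T_b\subseteq\mathcal T_{w'}$ by statement (3). ∎

**Lemma 5.** *$w,U_a\Vdash\varphi_a$ iff $t(a)=1$, for each world $w$ and each node $a$.*

*Proof.* We use induction on $\varphi_a$. The atomic case follows from item 4 of Definition 5 and item 1 of Definition 3. The Boolean cases follow from item 2 of Definition 3. So does the case $\varphi_a=[X]\varphi_{a'}$, because then $U_{a'}=U_a\cup X$.

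For a belief node $b$, we have $U_{b^+}=U_b$. By the induction hypothesis, $w,U_b\Vdash\varphi_b$ iff $t'(b^+)=1$ for all $w'\sim_{D_b}w$ with $T_b\subseteq\mathcal T_{w'}$. By Lemmas 3 and 4, this is equivalent to $t(b)=1$. ∎

A scope can contain almost all variables of the formula. The next lemma shows that the set $H_b$ is nevertheless small. It is the source of the logarithm in our bound.

**Lemma 6.** *If $h=|H_b|\ge2$, then $h\log h\le|\varphi|$.*

*Proof.* Let $x\in H_b$. By minimality, there is a belief node $c_x$ such that $H_b\setminus\{x\}\subseteq D_{c_x}$ and $D_b\not\subseteq D_{c_x}$. Since $H_b$ itself satisfies (1),

$$D_{c_x}\cap H_b=H_b\setminus\{x\}.\tag{4}$$

In particular, the nodes $c_x$ are distinct.

In the syntax tree, label each announcement node with the variables that it announces. Attach to each $c_x$ a new leaf $v_x$, labelled with the variables in $X_{c_x}$. Then, delete every node that is not on a path from the root to a new leaf. The resulting tree has $h$ leaves. The labels on the path $P_x$ from the root to $v_x$ form exactly the set $D_{c_x}$.

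Let $\kappa_x$ be the number of nodes outside $P_x$ whose parent is on $P_x$. The subtrees rooted at these nodes are disjoint, and each contains a leaf $v_y$ with $y\ne x$. By equation (4), variable $x$ labels a node of $P_y$ but no node of $P_x$. Thus, $x$ occurs in each of these $\kappa_x$ subtrees. Different labelled nodes come from different occurrences of datasets in $\varphi$. Hence,

$$\sum_{x\in H_b}\kappa_x\le|\varphi|.$$

Now walk down from the root, choosing a child uniformly at random at each step. At a node with $j$ children, each is chosen with probability $1/j\ge2^{-(j-1)}$. The numbers $j-1$ at the inner nodes of $P_x$ sum to $\kappa_x$. Thus, the walk ends at $v_x$ with probability at least $2^{-\kappa_x}$, and so $\sum_x2^{-\kappa_x}\le1$. By the inequality of arithmetic and geometric means,

$$2^{-\frac1h\sum_x\kappa_x}\le\frac1h\sum_x2^{-\kappa_x}\le\frac1h.$$

Therefore, $h\log h\le\sum_x\kappa_x\le|\varphi|$. ∎

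### 6.3 Upper Bound: Final Step

**Theorem 1 (upper bound).** *Every satisfiable formula $\varphi$ is true in a world of a finite model whose set $W$ of worlds satisfies the following bounds.*

1. *If $|\varphi|\le n$, where $n\ge2$, and $\varphi$ has at most $d$ distinct data variables, then $\log|W|\le2n+n\cdot\min\{d,\,2n/\log n\}$.*
2. *If $\varphi$ is static, then $\log|W|\le2|\varphi|$.*
3. *In all cases, even with infinite datasets, $\log|W|\le\|\varphi\|^2+\|\varphi\|$.*

*Proof.* By Lemmas 2 and 5, formula $\varphi$ is true in the world $(t_0,S_0,0)$ of a share model. There are at most $2^{2\|\varphi\|}$ types. Thus,

$$\log|W|\le2\|\varphi\|+\sum_b|H_b|.$$

For item 1, let $h=|H_b|$. Clearly, $h\le d$. If $h\le\sqrt n$, then $h\le2n/\log n$ because $\log n\le2\sqrt n$. Otherwise, $\log h>\frac12\log n$, and Lemma 6 gives the same bound. It remains to sum over at most $n$ belief nodes.

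For item 2, note that $H_b\subseteq D_b=X_b$. Hence, $\sum_b|H_b|\le|\varphi|-\|\varphi\|$. Item 3 follows from $|H_b|\le\|\varphi\|-1$. ∎

## 7 Lower Bound

We now express the manager's promise by a short public formula. There are three obstacles.

- Listing all $2^\ell$ combinations is too expensive. We generate them with a shift register.
- Listing the $m$ sets of all cards but one takes about $m^2$ symbols. We let these sets share announcements.
- Atomic propositions can change when the cards are announced, and ruling this out for each bit of the combination takes about $\ell m$ symbols. We protect only $\log\ell$ address bits and read the combination one bit at a time.

### 7.1 Vault Formula

By item 4 of Definition 2, a formula $\mathsf K\psi$ is true in a world iff $\psi$ is true in all worlds. Thus, a conjunction of such formulae is true either everywhere or nowhere. In the first case, we say that it *holds* in the model. All models in this section are nonempty.

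An *operator for a family $\mathcal F$* of datasets is a map $\Lambda$ on formulae such that $\Lambda\psi$ is true in $w$ iff $w,Z\Vdash\psi$ for each $Z\in\mathcal F$. For example, $[Z]$ is an operator for the family $\{Z\}$.

For a finite nonempty dataset $Y$, define $\Lambda_Y$ recursively. If $|Y|=1$, let $\Lambda_Y\psi=\psi$. Otherwise, split $Y$ into parts $Y_1$ and $Y_2$ whose sizes differ by at most one, and let

$$\Lambda_Y\psi=[Y_2]\Lambda_{Y_1}\psi\wedge[Y_1]\Lambda_{Y_2}\psi.$$

By induction, $w,U\Vdash\Lambda_Y\psi$ iff $w,U\cup(Y\setminus\{y\})\Vdash\psi$ for each $y\in Y$. Hence, $\Lambda_Y$ is an operator for the family $\{Y\setminus\{y\}\mid y\in Y\}$. Formula $\Lambda_Y\psi$ consists of $|Y|$ copies of $\psi$ and $O(|Y|)$ other nodes. These other nodes mention each variable of $Y$ at most $\lceil\log|Y|\rceil$ times.

For a data variable $x$, a Boolean formula $\psi$, and an atomic proposition $q$, let

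$$\begin{aligned}
\mathsf{fix}(x,\psi)&=\mathsf K(\psi\leftrightarrow[x]\mathsf Kq_{x,\psi}),\\
\mathsf{free}(\Lambda,x,q)&=\mathsf K\big((q\to\Lambda[x]q)\wedge(\neg q\to\Lambda[x]\neg q)\wedge\Lambda[x](\neg\mathsf Kq\wedge\neg\mathsf K\neg q)\big),
\end{aligned}$$

where $q_{x,\psi}$ is an atomic proposition used nowhere else.

**Definition 6.** For atomic propositions $\bar q=q_0,\dots,q_{N-1}$ and $e$, and data variables $\bar x=x_1,x_2,x_3$, formula $\mathsf{reg}(\Lambda,\bar q,e,\bar x)$ is the conjunction of

1. $\mathsf{free}(\Lambda,x_1,e)$ and $\mathsf{fix}(x_1,q_j)$ for all $j$,
2. $\mathsf{free}(\Lambda,x_2,e)$ and $\mathsf{fix}\big(x_2,(e\to q_j)\wedge(\neg e\to q_{j+1})\big)$ for all $j$,
3. $\mathsf{free}(\Lambda,x_3,q_0)$ and $\mathsf{fix}(x_3,q_j)$ for all $j\ne0$,

where indices are taken modulo $N$.

Fix $k\ge1$, let $\ell=2^k$, and fix $m$ with $1\le m\le\ell$. We use the cards $Y=\{y_1,\dots,y_m\}$ and six more data variables, $\bar x=x_1,x_2,x_3$ and $\bar z=z_1,z_2,z_3$. The atomic propositions are the *combination* $\bar p=p_0,\dots,p_{\ell-1}$, the *address* $\bar r=r_0,\dots,r_{k-1}$, and two more propositions $e$ and $f$.

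Let $\mathsf{sel}(\psi_0)=\psi_0$. For $0\le i<k$, let $\mathsf{sel}(\psi_0,\dots,\psi_{2^{i+1}-1})$ be

$$\big(\neg r_i\to\mathsf{sel}(\psi_0,\dots,\psi_{2^i-1})\big)\wedge\big(r_i\to\mathsf{sel}(\psi_{2^i},\dots,\psi_{2^{i+1}-1})\big).$$

Then, $\mathsf{sel}(\psi_0,\dots,\psi_{\ell-1})$ has the truth value of $\psi_j$, where $j$ is the number whose binary digits are the truth values of $\bar r$. It contains each argument once and has $O(\ell)$ other nodes.

**Definition 7.** The *vault formula* $\theta_{k,m}$ is the conjunction of

1. $\mathsf{reg}(\Lambda_Y,\bar p,e,\bar x)$,
2. $\mathsf{reg}([Y\cup\{x_1\}],\bar r,f,\bar z)$,
3. $\mathsf K(r_i\leftrightarrow[Y]r_i)$ for all $i<k$,
4. $\mathsf K\big(\mathsf{sel}(p_0,\dots,p_{\ell-1})\leftrightarrow[Y]\,\mathsf{sel}(\mathsf Kp_0,\dots,\mathsf Kp_{\ell-1})\big)$.

This is a public formula with $m+6$ data variables. Connective $\leftrightarrow$ is never nested in it, so expanding the abbreviations costs a constant factor. The four items have lengths $O(\ell+m\log(2m))$, $O(k+m)$, $O(km)$, and $O(\ell+m)$, respectively. Each has $O(\ell+m)$ nodes. Since $m\le\ell=2^k$,

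$$|\theta_{k,m}|=O(\ell+km)\qquad\text{and}\qquad\|\theta_{k,m}\|=O(\ell).\tag{5}$$

### 7.2 Properties of the Vault Formula

In Lemmas 7 and 8, $\Lambda$ is an operator for a family $\mathcal F$.

**Lemma 7.**

1. *If $\mathsf{fix}(x,\psi)$ holds, then the truth value of $\psi$ is constant on each $\{x\}$-class. The converse is true in permanent models in which $q_{x,\psi}$ and $\psi$ are true in the same worlds.*
2. *If $\mathsf{free}(\Lambda,x,q)$ holds, then $q$ takes both truth values in each $(Z\cup\{x\})$-class, for each $Z\in\mathcal F$. The converse is true in permanent models.*

*Proof.* For item 1, the truth value of $[x]\mathsf Kq_{x,\psi}$ depends only on the $\{x\}$-class. Under the assumptions of the converse, this formula says that $\psi$ is true throughout the class. It is then equivalent to $\psi$, because $\psi$ is constant on the class.

For item 2, the first two conjuncts say that $u,\varnothing\Vdash q$ iff $u,Z\cup\{x\}\Vdash q$, for each world $u$ and each $Z\in\mathcal F$. This is automatic in a permanent model. Given this equivalence, the third conjunct says exactly that $q$ takes both truth values in each $(Z\cup\{x\})$-class. ∎

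We write $\bar q(w)$ for the string of the truth values of $\bar q$ in world $w$.

**Lemma 8.** *If $\mathsf{reg}(\Lambda,\bar q,e,\bar x)$ holds and $Z\in\mathcal F$, then $\bar q$ takes all $2^N$ values in each $Z$-class.*

*Proof.* Fix a $Z$-class, and let $A$ be the nonempty set of values that $\bar q$ takes in it. Consider any world $u$ in this class. We apply Lemma 7 to the three items of Definition 6.

By item 1, there is $u_1\sim_{Z\cup\{x_1\}}u$ in which $e$ is false, and $\bar q(u_1)=\bar q(u)$. By item 2, there is $u_2\sim_{Z\cup\{x_2\}}u_1$ in which $e$ is true, and the value of $q_j$ in $u_2$ is the value of $q_{j+1}$ in $u_1$, for each $j$. Thus, $A$ is closed under the cyclic shift.

By item 3, there is $u_3\sim_{Z\cup\{x_3\}}u$ such that $\bar q(u_3)$ differs from $\bar q(u)$ exactly in position 0. Thus, $A$ is closed under flipping this position.

By combining the two operations, we can flip any single position. Therefore, $A=\{0,1\}^N$. ∎

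**Lemma 9.** *Formula $\theta_{k,m}$ holds in a permanent model.*

*Proof.* A world is an arbitrary choice of strings $\sigma_1,\dots,\sigma_m\in\{0,1\}^\ell$ and of truth values for $\bar r$, $e$, and $f$. Let the value of $\bar p$ be $\sigma_1\oplus\dots\oplus\sigma_m$, and let each $q_{x,\psi}$ have the truth value of $\psi$. These values do not depend on announcements. All sets $\mathcal T_w$ are empty.

Two worlds are related by $\sim_x$ if variable $x$ has the same value in them. The value of $y_i$ is $\sigma_i$. For each $x$ among $\bar x$ and $\bar z$, the value of $x$ is the list of truth values of those $\psi$ for which $\mathsf{fix}(x,\psi)$ occurs in $\theta_{k,m}$. All other variables are constant. Then, all conjuncts $\mathsf{fix}(x,\psi)$ hold by Lemma 7.

Consider item 1 of Definition 7. By changing $\sigma_i$ and $e$, we can give the pair $(\bar p,e)$ any value without leaving a $(Y\setminus\{y_i\})$-class. The values of $\bar x$ depend only on this pair. We can

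- flip $e$ and preserve $x_1$, by keeping $\bar p$ unchanged,
- flip $e$ and preserve $x_2$, by shifting $\bar p$ cyclically in the appropriate direction,
- flip $p_0$ and preserve $x_3$, by keeping the other bits of $\bar p$ unchanged.

Thus, the three $\mathsf{free}$ conjuncts hold by Lemma 7. The same argument proves item 2, because the pair $(\bar r,f)$ can be given any value without changing $Y$ or $x_1$.

Item 3 holds by permanence. Item 4 holds by permanence and because $\bar p$ is constant on each $Y$-class. ∎

The next lemma shows that the cards determine the combination in every model, permanent or not.

**Lemma 10.** *If $\theta_{k,m}$ holds and $w\sim_Yw'$, then $\bar p(w)=\bar p(w')$.*

*Proof.* Fix $j<\ell$. By item 2 of Definition 7 and Lemma 8, there is a world $u\sim_{Y\cup\{x_1\}}w$ in which the address is $j$. By item 3 of Definition 7, the address in $u$ is still $j$ after the announcement of $Y$. Hence,

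$$w,\varnothing\Vdash p_j\iff u,\varnothing\Vdash p_j\iff u,Y\Vdash\mathsf Kp_j\iff w,Y\Vdash\mathsf Kp_j.$$

The first equivalence follows from the conjunct $\mathsf{fix}(x_1,p_j)$ and Lemma 7. The second follows from item 4 of Definition 7. The third holds because $u\sim_Yw$.

The last statement in the chain depends only on the $Y$-class of $w$. The same chain applies to $w'$. Therefore, $p_j$ has the same truth value in $w$ and $w'$. ∎

**Lemma 11.** *Every model of $\theta_{k,m}$ has at least $2^{\ell m}$ worlds.*

*Proof.* By Lemma 1, we may assume that $\theta_{k,m}$ holds in the model. We show by induction on $i\le m$ that each $\{y_{i+1},\dots,y_m\}$-class has at least $2^{\ell i}$ worlds. This is clear for $i=0$.

Let $i\ge1$, and let $C$ be the $\{y_{i+1},\dots,y_m\}$-class of a world $w$. By item 1 of Definition 7 and Lemma 8, for each $\sigma\in\{0,1\}^\ell$ there is a world $w_\sigma\sim_{Y\setminus\{y_i\}}w$ with $\bar p(w_\sigma)=\sigma$. If $w_\sigma\sim_{y_i}w_{\sigma'}$, then $w_\sigma\sim_Yw_{\sigma'}$, and so $\sigma=\sigma'$ by Lemma 10.

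Thus, the $\{y_i,\dots,y_m\}$-classes of the worlds $w_\sigma$ are $2^\ell$ disjoint subsets of $C$. By the induction hypothesis, each has at least $2^{\ell(i-1)}$ worlds. Hence, $|C|\ge2^{\ell i}$. The case $i=m$ proves the lemma. ∎

### 7.3 Lower Bound: Final Step

**Theorem 2 (lower bound).** *There are constants $\gamma>0$ and $n_0$ with the following property. For all $n\ge n_0$ and $d\ge7$, some public formula of length at most $n$ with at most $d$ data variables holds in a permanent model, and each of its models has at least*

$$2^{\gamma n\cdot\min\{d,\;n/\log n\}}$$

*worlds.*

*Proof.* By statement (5), there is a constant $C\ge1$ such that $|\theta_{k,m}|\le C2^k$ whenever $1\le m\le2^k/k$. For $n\ge2C$, take the largest $k$ with $C2^k\le n$. Then, $\ell=2^k>n/(2C)$ and $1\le k\le\log n$.

Let $m=\min\{d-6,\lfloor\ell/k\rfloor\}$. Formula $\theta_{k,m}$ has length at most $n$ and at most $d$ data variables. Also,

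$$d-6\ge\frac d7\qquad\text{and}\qquad\Big\lfloor\frac\ell k\Big\rfloor\ge\frac\ell{2k}\ge\frac n{4C\log n}.$$

Hence, $\ell m\ge\gamma n\cdot\min\{d,n/\log n\}$ for $\gamma=1/(14C^2)$. The theorem follows from Lemmas 9 and 11. ∎

Taking $d=n$ gives the bound $2^{\Omega(n^2/\log n)}$.

If a permanent model is not required, then one atomic proposition $p$ suffices for this last bound. Replace each atomic proposition $q$ of the vault formula with $[v_q]p$, where the $v_q$ are distinct new data variables. This at most triples the length. A model of the new formula becomes a model of the old one when $q$ is given the truth values of $[v_q]p$. Conversely, the model of Lemma 9 satisfies the new formula if we let $(w,U)\in\pi(p)$ iff $v_q\in U$ for some $q$ true in $w$.

## 8 Elimination of Announcements

The Commutativity axiom $[Y]\mathsf B^T_X\varphi\leftrightarrow\mathsf B^T_{Y\cup X}[Y]\varphi$ of [9] moves announcements towards atomic propositions, where permanence allows them to be dropped.

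Explicitly, obtain $\varphi^\circ$ from $\varphi$ by erasing all announcements and replacing each subscript $X_b$ with the scope $D_b$. In a permanent model, induction shows that $w,U_a\Vdash\varphi_a$ iff the corresponding subformula of $\varphi^\circ$ is true in $w$. Thus, $\varphi$ and $\varphi^\circ$ are true in the same worlds of such a model. Moreover, $\|\varphi^\circ\|\le\|\varphi\|$ and $|\varphi^\circ|\le|\varphi|^2$.

One might hope to avoid the quadratic growth by introducing auxiliary symbols. The next theorem shows that this saves at most a logarithmic factor.

**Theorem 3.** *For each large $n$, there is a public formula $\theta$ of length at most $n$ that holds in a permanent model and has the following property. Let $\psi$ be a satisfiable static formula, possibly with additional atomic propositions and data variables. If $\psi\to\theta$ is true in all worlds of all permanent models, then $|\psi|\ge\gamma n^2/(2\log n)$.*

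*Proof.* Take $\theta$ from Theorem 2 with $d=n$. By item 2 of Theorem 1, formula $\psi$ is true in a world of a model with at most $2^{2|\psi|}$ worlds. Make this model permanent by giving each atomic proposition, under every dataset, the value it has under $\varnothing$. This preserves the truth of the static formula $\psi$. Hence, $\theta$ is true in the same world. Therefore, $2|\psi|\ge\gamma n^2/\log n$ by Theorem 2. ∎

If data variables are read as agents, then $\mathsf B^\varnothing_X$ is the distributed knowledge modality of group $X$ in multiagent S5. The vault formula shows that item 3 of Theorem 1 is optimal already for this language.

**Theorem 4.** *There is a constant $\delta>0$ such that, for each large $n$, some satisfiable static formula with at most $n$ nodes has no model with fewer than $2^{\delta n^2}$ worlds. All its modalities have the form $\mathsf B^\varnothing_X$ with $X$ finite and nonempty, and it has $O(n)$ data variables.*

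*Proof.* Let $m=\ell=2^k$, and let $g$ be a new data variable. Obtain $\psi$ from $\theta^\circ_{k,m}$ by adding $g$ to each subscript. By Lemma 9, with $g$ constant, $\psi$ is satisfiable.

Consider any model of $\psi$. By Lemma 1, we may assume that $\psi$ is true in one of its worlds. Restrict the model to the $\{g\}$-class of this world, and make it permanent as in the previous proof. Both steps preserve the truth of $\psi$. Relation $\sim_g$ now relates all worlds, so $\theta^\circ_{k,m}$ is true in this world as well. Hence, so is $\theta_{k,m}$. By Lemma 11, the model has at least $2^{\ell^2}$ worlds.

Finally, by statement (5), there is a constant $C$ such that $\|\psi\|\le C2^k$. Take the largest $k$ with $C2^k\le n$. Then, $\ell^2>n^2/(4C^2)$. ∎

Thus, when the number of agents is unbounded, no construction for distributed knowledge can produce models of size $2^{O(n)}$ from formulae with $n$ subformulae.

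## 9 Satisfiability Checking

The types of Section 6 also give a decision procedure, by the standard elimination method [12].

**Theorem 5.** *Satisfiability of formulae of length $n$ can be decided in time $2^{O(n)}$. Any algorithm that lists the worlds of a model for each satisfiable formula takes time $2^{\Omega(n^2/\log n)}$ in the worst case.*

*Proof.* List the at most $2^{2n}$ types. Repeatedly delete any type for which a witness required by Definition 4 is missing from the list. This takes time $2^{O(n)}$. No member of a closed set is ever deleted, and the remaining set is closed. By Lemmas 2 and 5, the formula is satisfiable iff an accepting type remains. The second statement follows from Theorem 2 with $d=n$. ∎

The model checking algorithm of [9] takes an explicit list of worlds as input. Hence, the smallest countermodel that it could verify may be larger than any fixed polynomial in the time needed to decide validity.

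## 10 Conclusion

We have shown that the optimal model size for the dynamic logic of trust-based beliefs is $2^{\Theta(n^2/\log n)}$ when the supply of data variables is unbounded. With $d\ge7$ variables, it is $2^{\Theta(n\cdot\min\{d,\,n/\log n\})}$. Both bounds come from secret sharing: every satisfiable formula has a model that shares each belief among few variables, and a short public formula can force essentially all of these shares to exist. Our results leave a logarithmic gap in the cost of eliminating announcements, which lies between $\Omega(n^2/\log n)$ and $n^2$.
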